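# Maximum likelihood estimation of ordered mean residual life functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mean residual life functions (MRLFs) known to satisfy $M_1\le M_2$ have been estimated by projecting the empirical MRLFs age by age. We ask what nonparametric maximum likelihood gives instead, for uncensored samples from continuous life distributions. When $M_2$ is known, the maximizer exists, is unique, and satisfies an exact concave majorant equation whose time scale is its own residual variance. It is strongly consistent and, if the variance is finite, converges weakly whatever the set on which $M_1=M_2$. When both functions are unknown, there is no maximizer unless the empirical MRLFs are already ordered. Maximizers supported on the data and one further point $T$ are consistent. For $M_1=M_2$, finite variance and sample sizes of the same order $n$, we find their limit law, which changes when $T$ reaches order $\sqrt n$. In this boundary case, with $M_2$ known or with $T=o(\sqrt n)$, maximum likelihood is asymptotically no better at any age than ignoring the restriction. We give its asymptotic mean squared error in closed form.

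*MSC:* primary 62G05; 62G20; 62N05

*Keywords:* Mean residual life order; Nonparametric maximum likelihood; Concave majorant

## 1. Introduction

A lifetime $X$ with survival function $S$ and finite mean has the mean residual life function (MRLF)

$$M(x)=E[X-x\mid X>x],$$

taken to be 0 where $S(x)=0$. The inequality $M_1\le M_2$ says that, at each age, the survivors of a second population can expect to live at least as long as those of a first. Following Ebrahimi (1993), Hu, Kochar, Mukerjee and Samaniego (2002) estimated the two functions under this restriction. Starting from the empirical MRLFs $\hat M_i$ of Yang (1978), they used

$$M_1^*=\hat M_1\wedge M_2 \quad\text{when } M_2 \text{ is known},\qquad M_1^*=\hat M_1\wedge\hat M,\quad M_2^*=\hat M_2\vee\hat M\quad\text{otherwise},$$

where $\hat M$ is the empirical MRLF of the pooled sample.

These projection estimators were modelled on estimators for other orders, where they compete with a nonparametric maximum likelihood estimator (NPMLE). Under stochastic ordering the NPMLE was found by Brunk et al. (1966). Præstgaard and Huang (1996) expressed its limit through concave majorants, and Rojo and Ma (1996) compared it with the projection estimator. Under uniform stochastic ordering it can be inconsistent (Rojo and Samaniego, 1991). For MRLFs, the survey of Hall and Wellner (2017) reports from Kochar et al. (2000) that the NPMLE does not exist in the increasing class and is difficult to compute in the decreasing class. We know of no study of the NPMLE under $M_1\le M_2$. Does it exist, and would it be a better estimator?

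The answer rests on an exact identity. The likelihood equations say that $\hat S_1$ times the correction to $\hat M_1$ is a concave function of the NPMLE's own residual variance. This yields the asymptotic theory without any expansion of the likelihood. It also shows that, for $M_2$ known, the NPMLE lies below $M_1^*$ in every sample. If moreover $M_1=M_2$ and the variance is finite, the asymptotic mean squared errors of the projection estimator, the empirical estimator and the NPMLE are in the proportions

$$\tfrac12\;:\;1\;:\;\rho,$$

where $\rho$ rises from 1 at age zero to $3/2$ in the tail. The ranking is not universal: if $M_1$ and $M_2$ touch at only one age, the NPMLE beats both competitors at all other ages.

The form of the likelihood equations is familiar from empirical likelihood (Owen, 1988). Characterizations in which an estimator supplies its own time scale occur in interval censoring (Groeneboom and Wellner, 1992). The Brownian time scale of the empirical MRLF is due to Hall and Wellner (2017).

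Section 2 constructs the estimators and Section 3 proves their consistency. Weak limits are derived in Section 4 and compared in Section 5. Section 6 contains closing remarks.

## 2. The estimators

Throughout, $F_1$ and $F_2$ are continuous distributions on $(0,\infty)$ with finite means and $M_1\le M_2$. Their supports have right endpoints $b_1\le b_2\le\infty$. The samples are independent, of sizes $n_1$ and $n_2$. For a distribution $F$ write

$$\Pi(x)=\int_x^\infty S,\qquad e(x)=x+M(x),\qquad g_x(t)=(t-e(x))I[t>x],\qquad v(x)=\int g_x^2\,dF .$$

The function $e$ is nondecreasing. The function $v(x)=S(x)\operatorname{Var}[X\mid X>x]=\min_c\int_{t>x}(t-c)^2dF$ is nonincreasing. Hats denote empirical quantities and tildes denote maximum likelihood quantities. The log likelihood of the $i$th sample is $n_i\ell_i(F)$, where $\ell_i(F)=\int\log F\{t\}\,d\hat F_i(t)$.

**Lemma 2.1.** *Let $\tilde F$ have bounded support, and let $\lambda$ be a finite signed measure on $\{\tilde S>0\}$. Suppose that $d\hat F=(1+\psi)\,d\tilde F$ with $\psi=\int\tilde g_x\,d\lambda(x)$. Then, for all $y\ge0$,*

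$$\hat S(y)=\tilde S(y)\Big\{1+\int(\tilde e(y)-\tilde e(x))^+\,d\lambda(x)\Big\},\tag{2.1}$$

$$\hat S(y)\{\hat M(y)-\tilde M(y)\}=\int \tilde v(x)\wedge\tilde v(y)\,d\lambda(x).\tag{2.2}$$

**Proof.** The function $\tilde g_x$ vanishes on $[0,x]$ and has mean zero under $\tilde F$. Treating $x\le y$ and $x>y$ separately gives

$$\int_{t>y}\tilde g_x\,d\tilde F=\tilde S(y)(\tilde e(y)-\tilde e(x))^+,\qquad \int\tilde g_x\tilde g_y\,d\tilde F=\tilde v(x\vee y)=\tilde v(x)\wedge\tilde v(y).$$

Now integrate $I[t>y]$ and $\tilde g_y(t)$ with respect to $\hat F$. □

For bounded functions $D$ and $v\ge0$ on a set $A$, and for $\gamma\in[0,\infty]$, define

$$\mathcal K_A^\gamma[D,v](u)=\inf_{0\le s\le\gamma,\ s<\infty}\Big\{su+\sup_A\,(D-sv)^+\Big\},\qquad u\ge0,$$

with $\sup\emptyset=0$. This is the least nonnegative continuous concave function, with slopes at most $\gamma$, that lies above the points $(v(y),D(y))$, $y\in A$. We omit $\gamma$ when it is infinite. The operator is 1-Lipschitz in $D$ for the supremum norm. Changing a finite $\gamma$ to a finite $\gamma'$ changes its value by at most $|\gamma-\gamma'|(u\vee\sup v)$.

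**Lemma 2.2.** *Let $H(u)=c+\int u\wedge v(x)\,d\nu(x)$, where $c\ge0$ and $\nu$ is a finite measure on $A$ with mass $|\nu|\le\gamma$. Assume that $c=0$ or $|\nu|=\gamma>0$. If $\delta\ge0$, $H(v)\ge D-\delta$ on $A$, and $H(v)\le D+\delta$ $\nu$-a.e., then $|H-\mathcal K_A^\gamma[D,v]|\le\delta$.*

**Proof.** At each $u$, the concave function $H$ has a supporting line with slope $\nu\{v>u\}\le\gamma$ and nonnegative intercept. Hence $\mathcal K_A^\gamma[D,v]\le H+\delta$.

Conversely, let $l$ be a line with slope in $[0,\gamma]$, $l(0)\ge0$ and $l(v)\ge D$. Then $H-l\le\delta$ on the closed support $\Sigma$ of $\nu\circ v^{-1}$. The function $H-l$ is affine on the gaps of $\Sigma\cup\{0\}$ and nonincreasing beyond its last point. If $c=0$, then $H-l\le0$ at 0. If $c>0$, then $H-l$ is nondecreasing on $[0,\min\Sigma]$. In both cases $H\le l+\delta$ everywhere. □

### 2.1. The 1-sample case

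Let $M_2$ be known, and let $T_1<b_2$ be the largest observation from $F_1$.

**Theorem 2.3.** *Among distributions on $[0,\infty)$ whose MRLF is at most $M_2$, the likelihood has a unique maximizer $\tilde F_1$. It is carried by $(0,T_1]$, and $\hat S_1/\tilde S_1$ is nondecreasing on $[0,T_1)$, starting from 1. Moreover,*

$$\hat S_1(\hat M_1-\tilde M_1)=\mathcal K_{[0,b_1)}\big[\hat S_1(\hat M_1-M_2),\,\tilde v_1\big](\tilde v_1).\tag{2.3}$$

*In particular, $\tilde M_1\le\hat M_1\wedge M_2=M_1^*$.*

**Proof.** *Existence.* The restriction reads

$$G_F(x):=\int(t-e_2(x))I[t>x]\,dF(t)\le0\quad\text{for all }x.$$

Moving any mass above $T_1$ down to $T_1$ preserves it and raises the likelihood, so we work on $[0,T_1]$. The restriction is preserved under weak limits, because it passes to continuity points of the limit and $G_F$ is right continuous. Since $\ell_1$ is upper semicontinuous, its constrained supremum $\ell^*$ is attained.

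Put $m=\min_{[0,T_1]}M_2>0$ and $A=[0,(T_1-m)^+]$. Outside $A$ the inequality $G_F\le0$ is automatic. Take a grid in $(0,T_1]$ that contains the data and divides $[0,T_1]$ into intervals shorter than $m/3$. Let $Q$ have positive masses on this grid, decreasing so quickly that its MRLF is at most $2m/3$. Then $G_Q\le-\eta$ on $A$ for some $\eta>0$, and $\ell^*\ge\ell_1(Q)>-\infty$.

*A multiplier.* Let $\mathcal P$ be the convex set of distributions on $[0,T_1]$ with $\ell_1>-\infty$. For $F\in\mathcal P$ put $\beta=\sup_AG_F^+$. The mixture $(\eta F+\beta Q)/(\eta+\beta)$ obeys the restriction. By concavity, $\ell_1(F)-\kappa\beta\le\ell^*$ with $\kappa=(\ell^*-\ell_1(Q))/\eta$. Therefore

$$\sup_{F\in\mathcal P}\ \min_\lambda\Big\{\ell_1(F)-\int G_F\,d\lambda\Big\}=\ell^*,$$

where $\lambda$ ranges over the weakly compact convex set of measures on $A$ with mass at most $\kappa$.

The expression in braces is concave in $F$ and affine in $\lambda$. It is lower semicontinuous in $\lambda$, because $G_F$ is bounded, right continuous and jumps only upward. Under these conditions the minimax theorem of Fan (1953) allows the supremum and the minimum to be exchanged. Thus a single $\lambda$ satisfies $\ell_1(F)-\int G_F\,d\lambda\le\ell^*$ for all $F\in\mathcal P$.

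Let $\tilde F_1$ be any constrained maximizer. The last inequality forces $\tilde e_1=e_2$ $\lambda$-a.e. It also shows that $\tilde F_1$ maximizes $\ell_1(F)-\int\psi\,dF$ over $\mathcal P$, where

$$\psi(t)=\int(t-e_2(x))I[t>x]\,d\lambda(x)=\int\tilde g_{1,x}(t)\,d\lambda(x).$$

Differentiate along the normalized measures $(1+\varepsilon f)\,d\tilde F_1$ with $f$ bounded, and along mixtures with point masses. Since $\int\psi\,d\tilde F_1=0$, we obtain

$$d\hat F_1=(1+\psi)\,d\tilde F_1,\qquad 1+\psi\ge0\ \text{ on }[0,T_1].\tag{2.4}$$

*The representation.* The assertions about $\hat S_1/\tilde S_1$ follow from (2.1). By (2.2), the left side of (2.3) equals $H(\tilde v_1)$, where $H(u)=\int u\wedge\tilde v_1\,d\lambda$. It is at least $\hat S_1(\hat M_1-M_2)$, with equality $\lambda$-a.e. Lemma 2.2 with $\delta=0$ gives (2.3). Since $H\ge0$, we have $\tilde M_1\le\hat M_1$.

*Uniqueness.* Integrating (2.4) over $(y,T_1]$ gives, for Lebesgue-almost every $y<T_1$,

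$$\hat S_1(y)=(1+\psi(y))\tilde S_1(y)+\lambda[0,y]\,\tilde\Pi_1(y).$$

Let $\Delta$ be the difference of the functions $\tilde\Pi_1$ of two maximizers. Then $(1+\psi(y))\Delta'(y)=\lambda[0,y]\Delta(y)$ a.e. Here $1+\psi\ge0$, and $\psi(y)=0$ when $\lambda[0,y]=0$. Hence $\Delta\Delta'\ge0$ a.e. As $\Delta(T_1)=0$, it follows that $\Delta\equiv0$. □

**Remark.** The NPMLE need not be discrete. Let $M_2\equiv1$ and suppose there is one observation $T_1>1$. The restriction gives $F\{T_1\}\le\Pi(T_1-1)\le\exp(1-T_1)$. Equality holds for $S(x)=\exp\{-(x\wedge(T_1-1))\}$, $x<T_1$.

### 2.2. The 2-sample case

Let $T_0$ be the largest observation in the two samples. A very small, very distant mass can satisfy the restriction at almost no cost in likelihood. This is the device of Bahadur and Savage (1956).

**Proposition 2.4.** *Unless $\hat M_1\le\hat M_2$, the likelihood has no maximizer among pairs of distributions with $M_1\le M_2$.*

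**Proof.** Pair $\hat F_1$ with $(1-\varepsilon)\hat F_2+\varepsilon\delta_{T_0+T_0/\varepsilon}$. The latter has MRLF at least $T_0$ on $[0,T_0)$, so the pair is ordered. As $\varepsilon\downarrow0$ its likelihood tends to the unrestricted maximum, which only $(\hat F_1,\hat F_2)$ attains. □

We therefore choose a *cap* $T\ge T_0$, which may depend on the data, and maximize over ordered pairs carried by the pooled observations and $T$. Natural choices are $T=T_0$ or a known bound on the lifetimes. The problem is not convex, and the results below apply to any measurably chosen maximizer. Put

$$H_1=\hat S_1(\hat M_1-\tilde M_1),\qquad H_2=\hat S_2(\tilde M_2-\hat M_2).$$

**Theorem 2.5.** *A maximizer with cap $T$ exists. Every maximizer satisfies $\tilde S_1\le\hat S_1$ and $\tilde S_2\ge\hat S_2$. There is a measure $\mu$ on finitely many points, at each of which $\tilde M_1=\tilde M_2$ and $\hat S_1\hat S_2>0$, such that, with $d\lambda_i=d\mu/(n_i\tilde S_i)$,*

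$$H_i(y)=\int\tilde v_i(x)\wedge\tilde v_i(y)\,d\lambda_i(x),\qquad i=1,2.\tag{2.5}$$

*Furthermore,*

$$\int(T-\tilde e_2(x))\,d\lambda_2(x)\le1,\quad\text{with equality if }T>T_0\text{ and }\tilde F_2\{T\}>0.\tag{2.6}$$

**Proof.** The order is equivalent to $\Pi_1(y)\Pi_2(x)\le\Pi_1(x)\Pi_2(y)$ for $x\le y$, which is a closed condition. Taking both distributions equal to the pooled empirical one gives positive likelihood. Existence follows by compactness.

Let $z_1<z_2<\cdots$ be the permitted support points, with $z_0=0$ and $z_m=T_1$. As before, $\tilde F_1$ is carried by $z_1,\dots,z_m$, and we confine $F_1$ to these points. The order forces $\tilde S_2(z_{m-1})>0$. Near the maximizer it therefore reduces to the smooth constraints $e_1(z_k)\le e_2(z_k)$, $0\le k\le m-2$.

The derivative of $e(x)$ at $F$ in the direction $Q-F$ is $\int g_x\,dQ/S(x)$. Since $\tilde e_1(z_k)>z_{k+1}$ for $k\le m-2$, moving $\tilde F_1$ toward a $Q$ on $z_1,\dots,z_m$ with rapidly decreasing positive masses strictly decreases all these $e_1(z_k)$. The Kuhn–Tucker conditions thus hold for

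$$n_1\ell_1+n_2\ell_2-\int(e_1-e_2)\,d\mu,$$

with $\mu\ge0$ carried by the active constraints. Put $\psi_i=\int\tilde g_{i,x}\,d\lambda_i(x)$. The variations used for (2.4) give

$$d\hat F_1=(1+\psi_1)\,d\tilde F_1,\qquad d\hat F_2=(1-\psi_2)\,d\tilde F_2,\qquad \psi_2(T)\le1.$$

These relations imply (2.6) and, by Lemma 2.1, the inequalities for $\tilde S_i$ and (2.5).

All atoms of $\mu$ have $\hat S_1>0$. Suppose that an atom $x$ has $\hat S_2(x)=0$. Then (2.5) gives $\tilde v_2(x)=0$, so $\tilde F_2$ has a single atom beyond $x$. That atom lies at $\tilde e_2(x)=\tilde e_1(x)\le z_m$, and hence at $z_m$, because $\tilde S_2(z_{m-1})>0$. Consequently $\tilde g_{i,x}=0$ $\tilde F_i$-a.e. for both $i$, while $\tilde g_{2,x}(T)\ge0$. Deleting $x$ from $\mu$ preserves the three displayed relations. □

The restriction $\tilde M_1\le\tilde M_2$ can now be written

$$\frac{H_1}{\hat S_1}+\frac{H_2}{\hat S_2}\ge\hat M_1-\hat M_2\quad\text{on }\{\hat S_1\hat S_2>0\},\ \text{with equality at the atoms of }\mu.\tag{2.7}$$

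By (2.5), each $H_i$ is nonnegative, nonincreasing, and constant up to the first atom of $\mu$.

## 3. Consistency

Only first moments are needed here. Yang (1978) proved that $\hat M_i\to M_i$ a.s., uniformly on $[0,b]$ for each $b<b_i$. We also use the linear bounds for empirical distributions (Shorack and Wellner, 1986, Chapter 10):

$$R_n:=\max_{i=1,2}\ \sup_{\{\hat S_i>0\}}\Big(\frac{\hat S_i}{S_i}\vee\frac{S_i}{\hat S_i}\Big)=O_p(1).$$

**Theorem 3.1.** (i) *In the 1-sample case, almost surely as $n_1\to\infty$, $\tilde S_1\to S_1$ uniformly, and $\tilde M_1\to M_1$ uniformly on $[0,b]$ for every $b<b_1$.*

(ii) *In the 2-sample case, for any caps, the corresponding statements hold in probability for both populations as $n_1,n_2\to\infty$.*

**Proof.** Define $H_1$ as above in the 1-sample case too. It suffices to show that $H_i(0)\to0$. Indeed, $|\tilde M_i-\hat M_i|\le H_i(0)/\hat S_i$. Also, since $\tilde S_i-\hat S_i$ has one sign,

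$$H_i(0)=\int_0^\infty|\tilde S_i-\hat S_i|.\tag{3.1}$$

Convergence in $L^1$ of survival functions to a continuous limit implies uniform convergence.

(i) By (2.3), $H_1(0)\le\sup\hat S_1(\hat M_1-M_1)^+$. The supremum over $[0,b]$ tends to 0. The supremum beyond $b$ is at most $\hat\Pi_1(b)$, which tends to $\Pi_1(b)$. Let $b\uparrow b_1$.

(ii) If $\mu=0$, then $H_i=0$. Otherwise, (2.7) at the first atom gives $H_i(0)\le\sup_{\{\hat S_1\hat S_2>0\}}\hat S_i(\hat M_1-\hat M_2)^+$. On $[0,b]$, $b<b_1$, this tends to 0. Beyond $b$ we have $\hat S_i\hat M_1\le R_n^3S_iM_1$. Finally, $S_i(x)M_1(x)\to0$ as $x\uparrow b_1$, because it is bounded by both $b_1-x$ and $\Pi_i(x)$. □

## 4. Asymptotic distributions and weak convergence

Assume now that each sampled distribution has finite variance. Then $v_i$ is continuous and positive on $[0,b_i)$ and tends to 0 at $b_i$. Put

$$Y_i(y)=\sqrt{n_1}\,\hat S_i(y)\{\hat M_i(y)-M_i(y)\}=\sqrt{n_1}\int g_{i,y}\,d\hat F_i .$$

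The functions $g_{i,y}$ form a VC-subgraph class with envelope $e_i$. By Hardy's inequality, $\int e_i^2\,dF_i\le4\int t^2\,dF_i$. The class is therefore Donsker (van der Vaart and Wellner, 1996, Sections 2.5–2.6), with covariance $v_i(x)\wedge v_i(y)$. Thus, in the supremum norm on $[0,b_i)$,

$$Y_1\Rightarrow B_1(v_1),\qquad\text{and}\qquad Y_2\Rightarrow B_2(v_2)/\sqrt\alpha\ \text{ if }n_2/n_1\to\alpha\in(0,\infty),\tag{4.1}$$

where $B_1$ and $B_2$ are independent standard Brownian motions.

In both problems $\tilde S_1\le\hat S_1$, so $\int t^2d\tilde F_1\le\int t^2d\hat F_1$. Together with Theorem 3.1 and Fatou's lemma, this gives convergence of the second moment of $\tilde F_1$. Hence $\tilde v_1\to v_1$ pointwise, and by monotonicity

$$\sup|\tilde v_1-v_1|\to0\quad\text{in probability}.\tag{4.2}$$

### 4.1. The 1-sample case

Let $C=\{x<b_1:M_1(x)=M_2(x)\}$. No assumption is made about this set.

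**Theorem 4.1.** *Let $F_1$ have finite variance, and put $K_C=\mathcal K_C[B_1(v_1),v_1]$. For every $b<b_1$, in the supremum norm on $[0,b]$,*

$$\sqrt{n_1}(\tilde M_1-M_1)\Rightarrow\frac{B_1(v_1)-K_C(v_1)}{S_1}.$$

**Proof.** Let $D_n=Y_1-\sqrt{n_1}\,\hat S_1(M_2-M_1)$. By (2.3), on $\{\hat S_1>0\}$,

$$\sqrt{n_1}(\tilde M_1-M_1)=\{Y_1-\mathcal K_{[0,b_1)}[D_n,\tilde v_1](\tilde v_1)\}/\hat S_1 .$$

By (4.1), (4.2) and the extended continuous mapping theorem, we may assume that $(Y_1,\hat S_1,\tilde v_1)\to(Y,S_1,v_1)$ uniformly, where $Y$ is continuous and vanishes at $b_1$. We claim that

$$\Psi_n(s):=\sup_{[0,b_1)}(D_n-s\tilde v_1)^+\longrightarrow\sup_C\,(Y-sv_1)^+,$$

uniformly for bounded $s\ge0$.

The lower bound holds because $D_n=Y_1$ on $C$. For the upper bound, note that $D_n\le Y_1$ everywhere. Ages beyond $b'$ therefore contribute arbitrarily little when $b'$ is near $b_1$. On $[0,b']$, $D_n\to-\infty$ uniformly outside any neighbourhood of the compact set $C\cap[0,b']$. This proves the claim.

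For $u\ge v_1(b)/2$, only slopes $s\le2\Psi_n(0)/v_1(b)$ matter in $\inf_s\{su+\Psi_n(s)\}$. The majorants thus converge uniformly for these $u$ to the continuous function $\mathcal K_C[Y,v_1]$, and the theorem follows. □

By contrast, the normalized error of $M_1^*$ fails to converge weakly when $M_1$ and $M_2$ meet at an interior age and then separate (Hu et al., 2002, Theorem 5.1(ii)).

### 4.2. The 2-sample case

We treat the boundary case $F_1=F_2$ and drop the subscripts from $S$, $M$ and $v$.

**Theorem 4.2.** *Let $F_1=F_2$ have finite variance. Suppose that $n_2/n_1\to\alpha\in(0,\infty)$ and that $T/\sqrt{n_1}\to\tau\in[0,\infty]$ in probability. Put*

$$W=B_1-\frac{B_2}{\sqrt\alpha},\qquad \gamma=\frac{1+\alpha}{\tau},\qquad K=\mathcal K^\gamma_{[0,b_1)}[W(v),v],\qquad J=\frac{\alpha}{1+\alpha}\{K-K(0)\}.$$

*For every $b<b_1$, in the supremum norm on $[0,b]$,*

$$\sqrt{n_1}\,(\tilde M_1-M,\ \tilde M_2-M)\Rightarrow\frac1S\Big((B_1-J)(v),\ (B_2/\sqrt\alpha+K-J)(v)\Big).$$

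Finite variance implies $T_0=o_p(\sqrt{n_1})$, so both natural caps have $\tau=0$. In that case $K(0)=0$, and the correction $K$ is shared between the samples. When $\tau=\infty$, $J=0$ and the second sample absorbs the whole correction.

**Proof.** Write $h_i=\sqrt{n_1}H_i$. Fix $b'\in(b,b_1)$, and let $\omega=\sup_{y>b'}(|Y_1|+|Y_2|)$. The $o_p(1)$ terms below refer to this fixed $b'$.

*The tail.* At every atom $x$ of $\mu$, (2.7) gives $h_i(x)\le R_n^2(|Y_1(x)|+|Y_2(x)|)$. Apply this to the first atom and to the first atom beyond $b'$, if they exist. By (2.5),

$$\sup h_i=O_p(1),\qquad r_i:=\sqrt{n_1}\int_{x>b'}\tilde v_i\,d\lambda_i\le R_n^2\,\omega.\tag{4.3}$$

*The second time scale.* Set $T'=T$ if $\tau=0$, and $T'=T_0$ otherwise. In either case $T'=o_p(\sqrt{n_1})$. The mass $\varepsilon=\tilde S_2(T')$ sits at $T$. It is zero if $\tau=0$, and it tends to 0 by Theorem 3.1. By (3.1) and (4.3),

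$$\int_{[0,T']}t^2\,d\tilde F_2\le2\int_0^{T'}t\,\tilde S_2(t)\,dt\le\int t^2\,d\hat F_2+2T'H_2(0)=\int t^2\,dF_2+o_p(1).$$

As in (4.2), the truncated moments of order at most two of $\tilde F_2$ restricted to $[0,T']$ converge to those of $F_2$. Since $\tilde e_2\to e$ uniformly on $[0,b']$,

$$\tilde v_2=(1+o_p(1))(v+\varepsilon T^2)\quad\text{uniformly on }[0,b'].\tag{4.4}$$

*An approximate majorant.* Let $\nu$ be the restriction of $(1+\alpha)\sqrt{n_1}\,\lambda_2$ to $[0,b']$. Put

$$c=\sqrt{n_1}\,\varepsilon T^2\lambda_2[0,b'],\qquad H(u)=c+\int u\wedge v\,d\nu .$$

On $[0,b']$ we have $d\lambda_1/d\lambda_2=\alpha+o_p(1)$. Therefore (2.5) and (4.2)–(4.4) give, uniformly on that interval,

$$h_1=\frac{\alpha}{1+\alpha}\{H(v)-H(0)\}+r_1+o_p(1),\qquad h_1+h_2=H(v)+r_1+r_2+o_p(1).\tag{4.5}$$

Multiply (2.7) by $\sqrt{n_1}\,S$. It follows that $H$ satisfies the two inequalities of Lemma 2.2 with $A=[0,b']$, $D=Y_1-Y_2$ and $\delta=2R_n^2\omega+o_p(1)$.

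*The slope.* If $\tau=0$, then $c=0$ and the lemma applies with $\gamma=\infty$. Let $\tau>0$. At the atoms of $\mu$ we have $\tilde e_2=\tilde e_1\le T_0=o_p(T)$. The left side of (2.6) is thus $(1+o_p(1))T|\lambda_2|$, and so $|\nu|\le\gamma+o_p(1)$. There are two cases.

- If $c>0$ and $\mu$ has no atom beyond $b'$, then equality holds in (2.6). The lemma applies with slope bound $|\nu|=\gamma+o_p(1)$.
- Otherwise, either $c=0$ or there is an atom $x>b'$. For such an atom,
$$R_n^2\omega\ge h_2(x)\ge\sqrt{n_1}\,\varepsilon(T-T_0)^2\lambda_2[0,b']=(1+o_p(1))\,c .$$
Apply the lemma to $H-c$, with slope bound $|\nu|\vee\gamma=\gamma+o_p(1)$ and with $\delta+c$ in place of $\delta$.

Enlarging $A$ to $[0,b_1)$ changes the majorant by at most $\omega$. In all cases, therefore,

$$\sup_{0\le u\le v(0)}\big|H(u)-\mathcal K^\gamma_{[0,b_1)}[Y_1-Y_2,v](u)\big|\le5R_n^2\omega+o_p(1).\tag{4.6}$$

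The two normalized errors are $(Y_1-h_1)/\hat S_1$ and $(Y_2+h_2)/\hat S_2$. By (4.1), $\lim_{b'\uparrow b_1}\limsup_nP(\omega>\eta)=0$ for every $\eta>0$. The theorem now follows from (4.1), (4.5), (4.6) and the continuity of $\mathcal K^\gamma$ in $D$. □

## 5. Comparison of the estimators

One comparison holds for all sample sizes. If $M_2$ is known and $M_1(x)=M_2(x)$, Theorem 2.3 gives $\tilde M_1(x)\le M_1^*(x)\le M_1(x)$. The NPMLE is then never closer to the truth than the projection estimator.

For the comparison with $\hat M_i$ we use the limit laws. By asymptotic mean squared error (AMSE) we mean the second moment of the limit law.

**Theorem 5.1.** *Let $F_1=F_2$ have finite variance. Fix $x<b_1$ and put $u=v(x)/v(0)$. Consider either the 1-sample case, with $i=1$ and $w=1$, or the setting of Theorem 4.2 with $\tau=0$, $i\in\{1,2\}$ and $w=1-\lim n_i/(n_1+n_2)$. Let $\xi^*$, $\hat\xi$ and $\tilde\xi$ be the limits in law of the errors of $M_i^*(x)$, $\hat M_i(x)$ and $\tilde M_i(x)$, multiplied by $S(x)\sqrt{n_i/v(x)}$. Then*

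$$|\xi^*|\le_{\rm st}|\hat\xi|\le_{\rm st}|\tilde\xi|.$$

*Their second moments are $1-w/2$, $1$ and $1+w\{\rho(u)-1\}$, where*

$$\rho(u)=\frac32-\frac{3u}4+\frac{(4u-3)\arcsin\sqrt u+(3-2u)\sqrt{u(1-u)}}{2\pi u}.\tag{5.1}$$

*The function $\rho$ decreases strictly from $\rho(0+)=3/2$ to $\rho(1)=1$.*

**Proof.** Let $B$ be a standard Brownian motion on $[0,1/u]$. Let $\Delta$ be the distance at time 1 from $B$ to its least nondecreasing concave majorant.

In Theorem 4.2, $V=(B_1+\sqrt\alpha B_2)/(1+\alpha)$ is independent of $W$, and

$$B_1=V+\frac{\alpha W}{1+\alpha},\qquad \frac{B_2}{\sqrt\alpha}=V-\frac{W}{1+\alpha}.$$

Use Theorems 4.1 and 4.2, the limits of $M_i^*$ in Section 5 of Hu et al. (2002), and Brownian scaling. Up to sign, each of the three limits has the form $\sqrt{1-w}\,N+\sqrt w\,\zeta$, where $N$ is standard normal and independent of $B$. The variable $\zeta$ equals $B(1)\wedge0$, $B(1)$ and $-\Delta$, respectively. Now

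$$\Delta\ge\max_{[0,1]}B-B(1)\overset d=|B(1)|\ge|B(1)\wedge0|,$$

and $|\sqrt{1-w}\,N+a|$ is stochastically increasing in $|a|$. This proves the ordering. It remains to show that $E\Delta^2=\rho(u)$.

For $y>0$, we have $\Delta\le y$ exactly when some line through $(1,B(1)+y)$ with nonnegative slope lies above $B$. Let $a^*$ be the largest real slope for which such a line lies above $B$ on $[0,1]$. Write $\phi$ and $\bar\Phi$ for the standard normal density and tail. The formula for crossing a linear boundary gives

$$P(a^*<a)=\bar\Phi(y-a)+\exp(2ay)\,\bar\Phi(y+a),$$

so $a^*$ has density $2y\exp(2ay)\bar\Phi(y+a)$. Independently of $a^*$, the first time $r$ at which $B(1+r)-B(1)$ reaches $y+ar$ has the (possibly defective) density $yr^{-3/2}\phi((y+ar)/\sqrt r)$.

In $E\Delta^2=\int2yP(\Delta>y)\,dy$, the event $a^*<0$ contributes 1. The event that $a^*\ge0$ and the line is crossed after time 1 contributes the rest:

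$$E\Delta^2=1+\int_0^{1/u-1}4r^{-3/2}\int_0^\infty\!\!\int_0^\infty y^3\,\bar\Phi(y+a)\,\phi\Big(\frac{y-ar}{\sqrt r}\Big)\,dy\,da\,dr.$$

This is strictly decreasing in $u$. Substitute $r=\tan^2\theta$, $t=\cos^2\theta$, $y=\xi\sin\theta$ and $a=\eta\cos\theta$. The arguments of $\bar\Phi$ and $\phi$ become the rotated coordinates $p=\xi\sin\theta+\eta\cos\theta$ and $q=\xi\cos\theta-\eta\sin\theta$, and

$$E\Delta^2=1+\int_u^1 4\sin\theta\iint_{\xi,\eta>0}\xi^3\,\bar\Phi(p)\phi(q)\,dp\,dq\;dt .$$

For fixed $q$, the variable $\xi$ increases with $p$ at rate $\sin\theta$, starting from $q^+/\cos\theta$. Integrating by parts in $p$, and then using polar coordinates, turns the integrand in $t$ into

$$\iint_{\xi,\eta>0}\Big\{\xi^4-\frac{(q^+)^4}{t^2}\Big\}\phi(\xi)\phi(\eta)\,d\xi\,d\eta=\frac34-\frac4{\pi t^2}\int_0^{\arcsin\sqrt t}\sin^4\varphi\,d\varphi .$$

Differentiation of (5.1) shows that the right side is $-\rho'(t)$. Since $\rho(1)=1$, we get $E\Delta^2=\rho(u)$. The value $\rho(0+)=3/2$ follows by expanding (5.1) at 0. □

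The first stochastic inequality is an instance of a known property of isotonic regression (Kelly, 1989). The value $3/2$ agrees with the law found by Carolan and Dykstra (2001) for the concave majorant on the half-line. For the exponential distribution $u=S(x)$, which gives Table 1.

**Table 1.** AMSE relative to the empirical estimator at the $q$-quantile, for $M_1=M_2$ constant. The 2-sample columns have $n_1=n_2$ and $\tau=0$.

| $q$ | Projection, 1-sample | NPMLE, 1-sample | Projection, 2-sample | NPMLE, 2-sample |
|---|---|---|---|---|
| 0.1 | 0.5 | 1.021 | 0.75 | 1.011 |
| 0.2 | 0.5 | 1.055 | 0.75 | 1.028 |
| 0.5 | 0.5 | 1.193 | 0.75 | 1.097 |
| 0.8 | 0.5 | 1.366 | 0.75 | 1.183 |
| 0.9 | 0.5 | 1.430 | 0.75 | 1.215 |

**Remark.** The ranking changes when the MRLFs touch only once. In Theorem 4.1 let $C=\{x_0\}$ and $u_0=v_1(x_0)$. Then $K_C(s)=B_1(u_0)^+\{1\wedge(s/u_0)\}$. Regressing $B_1(v_1(x))$ on $B_1(u_0)$ shows that the AMSE of $\tilde M_1(x)$, relative to that of $\hat M_1(x)$, is

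$$1-\frac12\,\frac{v_1(x)\wedge u_0}{v_1(x)\vee u_0}.$$

The corresponding ratio for $M_1^*$ is $1/2$ at $x_0$ and 1 elsewhere. The NPMLE thus matches $M_1^*$ at $x_0$ and is strictly better at every other age $x<b_1$.

## 6. Concluding remarks

The projection estimator corrects a violation of the order only at the age where it occurs. By (2.3), the NPMLE spreads each correction over all ages. This helps when there is a single binding constraint. When the two MRLFs coincide, the corrections accumulate, and the restriction does more harm than good.

Our 2-sample results concern maximizers supported on the data and a cap. Their consistency holds for all ordered pairs of continuous distributions with finite means, but we have obtained their limit law only for $M_1=M_2$. For a general contact set, (2.5) involves two different time scales, and the limit remains to be found. Censored samples are also left open.
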